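\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\square$\medskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{rem}[definition]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vep}{\varepsilon}

\title{Breaking the Cover--Hart Limit of Nearest Neighbor Classification\\ via Vector Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features computed by a pretrained neural network are often classified by nearest neighbor search. In experiments, accuracy improves when the feature vector is cut into $c$ segments of length $m$ which search separately and then vote. We prove that this is a general phenomenon, governed by the intrinsic dimension $s$ of the features. For any piecewise analytic feature extractor and any input density, two random segments find the same nearest neighbor with asymptotic probability at most $\exp(-s(s-1)/(8m))$. No independence or tail condition on the coordinates is needed. If the segments lose no information, which for a generic linear last layer only requires $m>s$, then segmentation with $m\ll s^2$ acts like a multiplication of the number of neighbors. With one neighbor per segment, the worst-case limiting risk approaches the Bayes risk if and only if $c\to\infty$ and $m/s^2\to0$. For Gaussian random features we also determine when the Bayes risk is attained exactly in fixed dimension. In particular, an infinitely wide threshold network on $\R^p$ gives a consistent rule if and only if $m=2p$.
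\end{abstract}

\section{Introduction}

A common way to reuse a trained deep network is to freeze it, store the feature vectors of some labeled examples, and classify new inputs by nearest neighbor search. The statistical price of this simplicity is well known. With a single neighbor, the risk converges to a limit that can be almost twice the Bayes risk~\cite{CH}. A fixed change of norm does not affect this limit, and the classical remedy is to let the number $k$ of neighbors grow~\cite{Stone}.

Gripon, Hacene, L\"owe and Vermet~\cite{GHLV} observed that one can instead cut the feature vectors into segments and let the segments vote. In all their experiments an intermediate segment length is best, and they suggest that segmentation can substitute for a larger $k$. Their theorems concern models with a bounded number of stored examples, in which the coordinates suffer independent, rare and large perturbations. Similar gains had been measured by Ho~\cite{Ho} and Bay~\cite{Bay} for random subsets of coordinates. The theory of random projection ensembles~\cite{CS,TF} concentrates on projections selected for their individual accuracy. Votes of single neighbors are known to be consistent when the training set is subsampled~\cite{HS,BD} or the ranks of the training points are randomly perturbed~\cite{BDL}. To our knowledge, no general result explains the gain when all voters see the same examples and none of them is asymptotically better than the unsegmented rule.

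The difficulty is that the coordinates of learned features are strongly dependent. Vectors with thousands of entries lie near manifolds with a few dozen dimensions at most~\cite{Ansuini}. Each segment may then determine all the others, and there is no evident reason for the votes to differ. We address three questions.
\begin{itemize}
\item Do segments replace neighbors for an arbitrary feature extractor?
\item For which segment lengths, and at what rate of exchange?
\item Can one neighbor per segment give exactly the Bayes risk?
\end{itemize}

The first answer is yes. Take $c$ random segments of length $m$, with $k$ neighbors in each, and let $s$ be the dimension of the data as seen through two segments. Theorem~\ref{thm:main} bounds the limiting variance of the vote by
$$
\frac1k\Big(\frac1c+2e^{-s(s-1)/(8m)}\Big),
$$
and identifies the bias, which vanishes when the segments lose no information. The reason is the Cauchy--Binet formula: whatever the features are, it forces the local metrics of two random segments to differ. Theorem~\ref{thm:sharp} shows that the threshold $m\asymp s^2$ cannot be improved. For a generic linear last layer and $m=s+1$, the limiting mean squared error with $k=1$ is at most $1/c+2^{-s/2+O(\log s)}$, although the rule interpolates the training labels. This may be compared with the bound of order $1/s$ for simplicial interpolation~\cite{BHM}.

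Theorem~\ref{thm:exact} answers the third question for Gaussian random features by a necessary and sufficient condition. It resembles the behavior of inverse distance weighting, which is consistent at exactly one exponent~\cite{DGK,BKS} and has been related to wide networks in~\cite{RBU}. For segmentation a second, geometric condition appears, and smooth linear data violate it.

Section 2 defines the procedure. Section 3 begins with an example in which long segments are useless, continues with the general positive result and a version for finite samples, and ends with exact consistency. Section 4 compares the results with published experiments, and Section 5 concludes.

\section{Voting over random segments}

Let $X\in\R^d$ be a random feature vector. Its label $Y$ is one of the basis vectors $e_1,\dots,e_K$ of $\R^K$, and $\eta(X)=\E[Y|X]$ is the vector of class probabilities. The training data $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)$. We write $|\cdot|$ for the Euclidean norm, $x_S$ for the restriction of $x$ to a set $S$ of coordinates, and $|x|_S=|x_S|$. Closed balls are denoted by $B(x,\rho)$, and $\omega_r$ is the volume of the unit ball of $\R^r$.

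Let $d=cm$ with $c\ge2$, and let $\Pi=(S_1,\dots,S_c)$ be a uniformly random partition of the coordinates into segments of length $m$, independent of the data. In other words, the coordinates are shuffled once and then cut into consecutive blocks as in~\cite{GHLV}. Some shuffling is necessary, because consecutive blocks could be copies of each other.

Let $N_j$ be the set of the $k$ indices $i$ with the smallest distances $|X_i-X|_{S_j}$. Ties are broken by independent uniform variables $\zeta_{ij}\in[0,1]$. The vote shares are
$$
V_j=\frac1k\sum_{i\in N_j}Y_i,\qquad V=\frac1c\sum_{j=1}^cV_j .
$$
The rule returns a class with the largest share in $V$, chosen uniformly if there are several. Its probability of error, averaged over all the randomness, is $R_n$. If $R^*$ is the Bayes risk, comparing the two coordinates that belong to the chosen class and to the best class gives
\begin{equation}\label{plugin}
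R_n-R^*\le\sqrt2\,\E|V-\eta(X)| .
\end{equation}
We write $R^{(k)}$ for the error probability of a plurality vote among $k$ labels drawn independently from $\eta(X)$. This is the limiting risk of the ordinary $k$-nearest neighbor rule, and $R^{(1)}$ is the Cover--Hart limit. Unless stated otherwise, limits are taken as $n\to\infty$ with everything else fixed.

Put $\eta_j(X)=\E[Y|\Pi,X_{S_j}]$ and
$$
\Delta=\E\Big|\eta(X)-\frac1c\sum_{j=1}^c\eta_j(X)\Big|^2 .
$$
We call the segments \emph{lossless} if $\eta_j(X)=\eta(X)$ almost surely, in which case $\Delta=0$. We will use a standard consequence of Stone's lemma~\cite[Lemma 5.4]{DGL}. For every law of $X$ and every bounded measurable $f$ that depends only on the coordinates in $S_j$,
\begin{equation}\label{stone}
\E\sum_{i\in N_j}|f(X_i)-f(X)|\to0 .
\end{equation}

Our only structural assumption gives a meaning to the intrinsic dimension.

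\begin{definition}
A law is \emph{rectifiable} if it is a countable sum of measures, each having a density on a $C^1$ submanifold. The dimensions may differ, and points are allowed. The features are \emph{regular} if $X_U$ has a rectifiable law for every set $U$ of $2m$ coordinates.
\end{definition}

A rectifiable law $\nu$ has, at almost every point $x$, a dimension $r$, an $r$-dimensional tangent space $T$ and a density $\theta\in(0,\infty)$ such that
\begin{equation}\label{tangent}
\rho^{-r}\,\nu(x+\rho\,\cdot)\longrightarrow\theta\,\vol_T\quad\text{vaguely as }\rho\to0,
\end{equation}
where $\vol_T$ is Lebesgue measure on $T$. For a single dimension this is~\cite[Theorem 2.83]{AFP}. Parts of different dimensions are mutually singular, so the general case follows from the Besicovitch differentiation theorem.

\begin{rem}\label{rem:networks}
Let $X=\Phi(Z)$, where $Z$ has a density on $\R^p$ and $\Phi$ is real analytic on an open set of full measure. This covers networks made of affine layers, ReLU units, max-pooling and analytic activations, with any weights, possibly preceded by a generative model of the same kind. Such features are always regular, and the dimension at $X_U$ is almost surely the rank of $D\Phi_U(Z)$. Indeed, by analyticity this rank is locally constant on an open set of full measure. There $\Phi_U$ is locally a submersion onto a submanifold, and submersions map densities to densities.
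\end{rem}

All our bounds involve the quantity
$$
\beta(r,m)=\prod_{i=0}^{r-1}\Big(\frac{2(m-i)}{2m-i}\Big)^{1/2}\quad(0\le r\le m),\qquad \beta(r,m)=0\quad(r>m).
$$
It is nonincreasing in $r$. Since $2(m-i)/(2m-i)\le e^{-i/(2m)}$, we have
\begin{equation}\label{betaup}
\beta(r,m)\le \exp\Big(-\frac{r(r-1)}{8m}\Big).
\end{equation}

\section{Situations where segments do or do not replace neighbors}

\subsection{When segments do not replace neighbors}

In this subsection $k=1$. We first check that the Bayes risk is out of reach if there are few segments, or if they often find the same neighbor.

\begin{proposition}\label{prop:noise}
Allow $c$ to depend on $n$, and assume that $\liminf\max\{1/c,\P(N_1=N_2)\}\ge w>0$. Then there are labels with two classes, independent of the features, for which $\liminf (R_n-R^*)\ge w^2/256$.
\end{proposition}

\begin{proof}
Let $w_i$ be the fraction of the segments that select $X_i$. Then
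\begin{equation}\label{weights}
\E\sum_iw_i^2=\frac1c+\Big(1-\frac1c\Big)\P(N_1=N_2)\ge\max\Big\{\frac1c,\P(N_1=N_2)\Big\}.
\end{equation}
Give class 1 probability $q=\frac12-\vep$, where $\vep=w/32$. Let $M$ be its vote share minus $q$. Then $\E M=0$, $|M|\le1$ and $\E M^2=q(1-q)\E\sum_i w_i^2\ge\frac3{16}w-o(1)$. Hence
$$
\P(M>\vep)\ge\E M_+-\vep\ge\tfrac12\E M^2-\vep\ge w/16-o(1).
$$
On this event the rule returns class 1, which adds $2\vep=w/16$ to the conditional risk.
\end{proof}

Now consider the following example. Let $2\le s\le m$, let $Z$ be uniform on $[0,1]^s$, and let $X=GZ$. Here $G$ is a $d\times s$ matrix of independent standard Gaussian entries, drawn once for all the data. Probabilities include the choice of $G$. Put
$$
b=\beta(s,m)\,e^{-3s/\sqrt m}.
$$

\begin{proposition}\label{prop:gauss}
In this example
\begin{equation}\label{lower}
\liminf\P(N_1=N_2)\ge\frac b{2-b},\qquad b\ge\exp\Big(-\frac{s^2}m-\frac{3s}{\sqrt m}\Big).
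\end{equation}
Moreover $\limsup|R_n-R^{(1)}|\le16s/\sqrt m$ for every law of $Y$ given $Z$.
\end{proposition}

\begin{proof}
Let $G_1,G_2$ be the blocks of $G$ that belong to $S_1,S_2$. For $u\in\R^s$ put $O_j(u)=\{y:|G_jy|\le|G_ju|\}$ and $g_j(u)=\vol O_j(u)$. The ellipsoids $E_j=\{g_j\le1\}$ have volume 1. Let $v=\vol(E_1\cap E_2)$ and $g=\max(g_1,g_2)$. By homogeneity,
$$
\vol\{g\le t\}=vt,\qquad O_1(u)\cup O_2(u)\subseteq g(u)^{1/s}(E_1\cup E_2).
$$
A training point at $Z+n^{-1/s}u$ is selected by both segments if no other one lies in $Z+n^{-1/s}(O_1(u)\cup O_2(u))$. Fatou's lemma therefore gives
$$
\liminf\P(N_1=N_2\,|\,Z,G_1,G_2)\ge\int_{\R^s}e^{-(2-v)g(u)}du=\frac v{2-v}.
$$
(The same expression occurs in correlated rounding~\cite{KT}.) The right side is convex and increasing in $v$, so it suffices to prove $\E v\ge b$.

In polar coordinates, $v$ is the average over unit vectors $u$ of $\min(\xi_1,\xi_2)$, where $\xi_j=\det(G_j^\top G_j)^{1/2}/|G_ju|^s$. Fix $u$, complete it to an orthonormal basis, and apply the Gram--Schmidt procedure to the images of this basis under $G_j$. This shows that $\xi_1,\xi_2$ are independent copies of
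$$
\xi=\prod_{i=1}^{s-1}(\gamma_i/\gamma_0)^{1/2},
$$
where the $\gamma_i$ are independent gamma variables of shape $(m-i)/2$. Let $h=\sum_{i=1}^{s-1}1/(m-i)$. We have
$$
h\le\frac{s-1}{m-s+1}\le\frac{s^2}m,\qquad h\le\int_{m-s}^m\frac{dx}{\sqrt x}\le\frac{2s}{\sqrt m}.
$$
Put $q(a)=\Gamma(a+\frac14)/\Gamma(a)$. Wendel's inequality~\cite{Wendel} states that $(1+\frac1{4a})^{-3/4}\le a^{-1/4}q(a)\le1$. Writing the moment $\E\gamma_0^{-(s-1)/4}$ as a telescoping product, we obtain
$$
(\E\sqrt\xi)^2=\prod_{i=1}^{s-1}\frac{q((m-i)/2)^2}{q((2m-i)/4)^2}\ge\beta(s,m)e^{-3h/4}\ge\beta(s,m)e^{-3s/(2\sqrt m)}.
$$
Now tilt the law by the density $\sqrt\xi/\E\sqrt\xi$. The $\gamma_i$ remain independent gamma variables. Their shapes become $(m-i)/2+1/4$ for $i\ge1$, and $m/2-(s-1)/4\ge m/4$ for $i=0$. The logarithm of a gamma variable of shape $a\ge\frac12$ has variance $\sum_{l\ge0}(a+l)^{-2}\le3/a$. So the tilted variance of $\log\xi$ is at most $\frac32h+3s^2/m\le\frac92s^2/m$. With $\tilde\E$ the expectation for two independent tilted copies, Jensen's inequality gives
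$$
\E\min(\xi_1,\xi_2)=(\E\sqrt\xi)^2\;\tilde\E\,e^{-|\log\xi_1-\log\xi_2|/2}\ge(\E\sqrt\xi)^2e^{-3s/(2\sqrt m)}\ge b .
$$

For the second part of \eqref{lower}, write $\beta(s,m)^{-2}=\prod_{i<s}(1+\frac i{2(m-i)})$. If $m\ge2s$, this is at most $e^{s^2/(2m)}$. If $m<2s$, it is at most its value at $m=s$, which is $2^{-s}\binom{2s}s\le2^s\le e^{2s^2/m}$.

Finally, $G_1$ is injective, so by \eqref{stone} the risk of the first segment alone tends to $R^{(1)}$. The vote can overrule this segment only if $N_j\ne N_1$ for at least half of the $j$. By Markov's inequality this has probability at most $2\P(N_1\ne N_2)\le4(1-b)+o(1)$. If $s^2\le m$ then $1-b\le4s/\sqrt m$, and otherwise there is nothing to prove.
\end{proof}

Thus for $m\gg s^2$ the rule can remain at the Cover--Hart limit, however many segments are used.

\subsection{When segments do replace neighbors}

We now show that the Gaussian example is essentially the worst one. The first step holds for every law. It reduces the dependence between two votes to the overlap of two neighborhoods of equal probability.

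Fix $\Pi$ and the query $X=x$. Let $F_j(\rho)=\P(|X_1-x|_{S_j}<\rho)$, and give the training point $i$ the score
$$
a_{ij}=F_j(\rho)+\zeta_{ij}\big(F_j(\rho+)-F_j(\rho)\big),\qquad\text{where }\rho=|X_i-x|_{S_j}.
$$
For each $j$ these scores are independent and uniform on $[0,1]$, and almost surely $N_j$ consists of the $k$ points with the smallest scores. Define the overlap
$$
\Lambda(t)=t^{-1}\,\P(a_{11}\le t,\ a_{12}\le t)\in[0,1].
$$
For random vectors, $\Cov(V_1,V_2)$ means $\E\langle V_1-\E V_1,V_2-\E V_2\rangle$.

\begin{proposition}\label{prop:cov}
Let $n>k$, and let $\tau$ be the $(k+1)$-th smallest of $n$ independent uniform variables on $[0,1]$. Conditionally on $\Pi$ and $X=x$,
$$
\E|N_1\cap N_2|\le k\,\E\Lambda(\tau),\qquad
\Cov(V_1,V_2)\le\frac2k\Big(\E\Lambda(\tau)+\frac{k+1}{n+1}\Big).
$$
\end{proposition}

\begin{proof}
Let $\sigma$ be the $k$-th smallest of $n-1$ uniform variables, independent of everything else. A point with score $a$ in a segment is selected there with probability $h(a)=\P(\sigma>a)$. Comparing the two beta densities shows that $\E[\sigma f(\sigma)]=\frac kn\E f(\tau)$ for $f\ge0$. Hence
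$$
\E|N_1\cap N_2|\le n\,\E h(\max(a_{11},a_{12}))=n\,\E[\sigma\Lambda(\sigma)]=k\,\E\Lambda(\tau).
$$

For the covariance we use a resampling identity as in~\cite{Chatterjee}. Let $W=(W_1,\dots,W_n)$ be the training data together with their tie-breaking variables, and let $W'$ be an independent copy. Form $W^{(i)}$ by replacing the $i$-th entry of $W$ with that of $W'$, and $W^{[i]}$ by replacing the first $i$ entries. Then
$$
\Cov(V_1,V_2)=\frac12\sum_{i=1}^n\E\big\langle V_1(W)-V_1(W^{(i)}),\,V_2(W^{[i-1]})-V_2(W^{[i]})\big\rangle .
$$
This follows by telescoping $\E\langle V_1(W),V_2(W)-V_2(W')\rangle$ and exchanging $W_i$ with $W_i'$ in the $i$-th term.

Both differences have norm at most $\sqrt2/k$. Given $W_i$ and $W_i'$, the difference for segment $j$ is nonzero with probability at most $h(\min(a_{ij},a'_{ij}))$. So the probability that both are nonzero is at most
$$
\P\big(\min(a_{i1},a_{i1}')<\sigma,\ \min(a_{i2},a_{i2}')<\sigma\big)\le2\,\E[\sigma\Lambda(\sigma)+\sigma^2]=\frac{2k}n\E[\Lambda(\tau)+\tau].
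$$
Summing over $i$ and using $\E\tau=(k+1)/(n+1)$ gives the claim.
\end{proof}

The second step bounds the overlap by determinants. Let $U=S_1\cup S_2$, and suppose that the law $\nu$ of $X_U$ satisfies \eqref{tangent} at $x_U$ with $r\ge1$. Let $Q$ be a $2m\times r$ matrix whose columns form an orthonormal basis of $T$. Write $Q_S$ for the matrix of its rows in $S$, and put $D_j=\det(Q_{S_j}^\top Q_{S_j})$.

\begin{proposition}\label{prop:overlap}
In this situation
$$
\limsup_{t\to0}\Lambda(t)\le\big(D_1^{1/r}+D_2^{1/r}\big)^{r/2}.
$$
\end{proposition}

\begin{proof}
For $0<t<1$ let $\rho_j=\rho_j(t)=\sup\{\rho:F_j(\rho)\le t\}$. Left continuity gives $F_j(\rho_j)\le t$, and $a_{1j}\le t$ implies $|X_1-x|_{S_j}\le\rho_j$.

Apply \eqref{tangent} to the open cylinder $\{u:|u|_{S_j}<1\}$. Its intersection with $T$ has volume $\omega_r/\sqrt{D_j}$, which is infinite if $D_j=0$. The mass of an open set is lower semicontinuous under vague convergence, so
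$$
\liminf_{\rho\to0}\rho^{-r}F_j(\rho)\ge\theta\omega_r/\sqrt{D_j}.
$$
In particular $F_j(\rho)>0$ for all $\rho>0$, so that $\rho_j\to0$ as $t\to0$. It follows that
\begin{equation}\label{radii}
\limsup_{t\to0}\ \theta\omega_r\rho_j^r/t\le\sqrt{D_j}.
\end{equation}
If both scores of $X_1$ are at most $t$, then $|X_1-x|_U^2\le\rho_1^2+\rho_2^2$, because the two segments partition $U$. Applying \eqref{tangent} to a ball gives
$$
t\Lambda(t)\le(1+o(1))\,\theta\omega_r(\rho_1^2+\rho_2^2)^{r/2}.
$$
Together with \eqref{radii} this proves the proposition.
\end{proof}

If the two segments induce the same metric on $T$, then $D_1=D_2=2^{-r}$ and the bound equals 1. The third step shows that a random split is far from being this well balanced when $m\ll r^2$, whatever $T$ is.

\begin{proposition}\label{prop:CB}
Fix $U$ and any subspace $T\subseteq\R^U$ of dimension $r\ge1$. If $U$ is split uniformly at random into two sets $S_1,S_2$ of size $m$, then
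$$
\E\big(D_1^{1/r}+D_2^{1/r}\big)^{r/2}\le\beta(r,m).
$$
\end{proposition}

\begin{proof}
We average the Cauchy--Binet formula, as is done in volume sampling~\cite{AB}. It gives
$$
D_j=\sum_{J\subseteq S_j,\ |J|=r}(\det Q_J)^2,\qquad\sum_{J\subseteq U,\ |J|=r}(\det Q_J)^2=\det(Q^\top Q)=1 .
$$
Every $J$ lies in $S_j$ with the same probability $\binom mr/\binom{2m}r=2^{-r}\beta(r,m)^2$, which is therefore the value of $\E D_j$. By convexity, $(D_1^{1/r}+D_2^{1/r})^r\le2^{r-1}(D_1+D_2)$. The right side has mean $\beta(r,m)^2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The three propositions combine into our main result.

\begin{theorem}\label{thm:main}
Let the features be regular and the labels arbitrary. Let $r$ be the dimension of the law of $X_{S_1\cup S_2}$ at the query point, and put $\bar\beta=\E\beta(r,m)$. In particular $\bar\beta\le e^{-s(s-1)/(8m)}$ if $r\ge s$ almost surely, for an integer $s\ge1$. Then for every $k$ and every number of classes:
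\begin{itemize}
\item[a)] $\limsup\E|N_1\cap N_2|\le k\bar\beta$.
\item[b)] The vote shares satisfy
$$
\Delta\le\liminf\E|V-\eta(X)|^2\le\limsup\E|V-\eta(X)|^2\le\Delta+\frac1k\Big(\frac1c+2\bar\beta\Big).
$$
\item[c)] If the segments are lossless, then
$$
\limsup(R_n-R^*)\le\sqrt{\frac2{kc}+\frac{4\bar\beta}k},\qquad
\limsup\big|R_n-R^{(kc)}\big|\le\binom c2k\bar\beta .
$$
\end{itemize}
\end{theorem}

\begin{proof}
Given $X$ and $U=S_1\cup S_2$, the tangent space is fixed and the split of $U$ is uniform. Moreover $\Lambda\le1=\beta(0,m)$, and $\tau\to0$ in probability. Propositions~\ref{prop:overlap} and~\ref{prop:CB} and the reverse Fatou lemma therefore give $\limsup\E\Lambda(\tau)\le\bar\beta$, where the expectation now includes $X$ and $\Pi$. Part a) follows from Proposition~\ref{prop:cov}.

For b), condition on $\Pi$, on $X$, on the $S_j$-coordinates of the training points and on the tie-breaking variables. The training labels are then independent, with means $\eta_j(X_i)$ and total variances at most 1. By \eqref{stone} applied to $\eta_j$,
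$$
\E[V_j|X,\Pi]\to\eta_j(X)\ \text{ in }L^2,\qquad\limsup\E|V_j-\eta_j(X)|^2\le1/k .
$$
Now decompose
$$
\E|V-\eta(X)|^2=\E\big|\E[V|X,\Pi]-\eta(X)\big|^2+\frac1{c^2}\sum_{j,l}\E\Cov(V_j,V_l\,|\,X,\Pi).
$$
The first term tends to $\Delta$, and the second is nonnegative. Each summand with $j=l$ is at most $1/k+o(1)$. Each of the others is at most $2\bar\beta/k+o(1)$, by Proposition~\ref{prop:cov} and the symmetry of $\Pi$. This proves b).

The first claim in c) follows from b) and \eqref{plugin}. For the second, condition on everything except the labels. If the $N_j$ are pairwise disjoint, the $kc$ votes are independent of each other and of $Y$. Their joint law is then within total variation distance
$$
\sum_j\sum_{i\in N_j}\|\eta(X_i)-\eta(X)\|_1
$$
of the law of $kc$ independent draws from $\eta(X)$. Since $\eta=\eta_j$ almost everywhere, this sum tends to 0 in mean by \eqref{stone}. By a), the $N_j$ fail to be disjoint with probability at most $\binom c2k\bar\beta+o(1)$.
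\end{proof}

Part c) makes the suggestion of~\cite{GHLV} precise. Up to an error that is exponentially small in $s^2/m$, using $c$ lossless segments has the same effect on the limiting risk as multiplying $k$ by $c$.

Together with the previous subsection, this locates the threshold. For $2\le s\le m$ and $k=1$, let $\mathcal E(s,m,c)$ be the supremum of $\limsup_n(R_n-R^*)$ over all laws with regular features, lossless segments and $r=s$ almost surely.

\begin{theorem}\label{thm:sharp}
We have
$$
\frac1{256}\max\Big\{\frac1c,\ \frac12\beta(s,m)e^{-3s/\sqrt m}\Big\}^2\le\mathcal E(s,m,c)\le\sqrt{\frac2c+4\beta(s,m)} .
$$
Along any sequence of parameters, $\mathcal E(s,m,c)\to0$ if and only if $c\to\infty$ and $m/s^2\to0$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. In the Gaussian example, almost surely every $m$ rows of $G$ have rank $s$, so the law given $G$ is admissible. Propositions~\ref{prop:noise} and~\ref{prop:gauss} give the lower bound for the excess risk averaged over $G$. By the reverse Fatou lemma, the upper limit of this average is at most $\mathcal E(s,m,c)$. The last statement follows from \eqref{betaup} and \eqref{lower}.
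\end{proof}

\begin{rem}
The exponential rate in Theorem~\ref{thm:main} a) is optimal as well. In the Gaussian example, all limit points of $\P(N_1=N_2)$ lie between $\frac12\beta(s,m)e^{-3s/\sqrt m}$ and $\beta(s,m)$. As $\log(1/\beta(s,m))\ge s^2/(16m)$, the logarithms of these two bounds are equivalent when $s^2/m\to\infty$.
\end{rem}

One may worry that passing to tangent spaces requires a far larger sample than nearest neighbor search itself. The following variant shows how much distortion the argument tolerates at a given $n$.

Let $X=\Phi(Z)$, where $Z$ has a density $f$ on $\R^s$. Fix $t\in(0,1)$, $\vep>0$ and $A,\lambda\ge1$. Call the segment $S_j$ \emph{good at $z$} if $\Phi$ has a derivative $J$ at $z$ and there is a closed ball $\Omega$, centered at $z$ and of radius at most $\vep$, such that
\begin{itemize}
\item $\sup_\Omega f\le A\inf_\Omega f$;
\item $\lambda^{-1}|J(y-z)|_{S_j}\le|\Phi(y)-\Phi(z)|_{S_j}\le\lambda|J(y-z)|_{S_j}$ for all $y\in\Omega$;
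\item the set $\{y:|\Phi(y)-\Phi(z)|_{S_j}\le\rho_j(t)\}$ lies in the interior of $\Omega$.
\end{itemize}
Here $\rho_j(t)$ is the radius from the proof of Proposition~\ref{prop:overlap}.

\begin{proposition}\label{prop:finite}
Let $\eta\circ\Phi$ be $L$-Lipschitz, and let $S_1$ be good at $Z$ with probability at least $1-\delta$. Put $\pi_n=\P(\mathrm{Bin}(n,t)\le k)$. Then for all $n>k$,
$$
\E|V-\eta(X)|^2\le L^2\vep^2+\frac1k\Big(\frac1c+A\lambda^{2s}\beta(s,m)\Big)+4\delta+3\pi_n .
$$
\end{proposition}

\begin{proof}
Suppose that $S_1$ and $S_2$ are good at $z$, with balls $\Omega_1,\Omega_2$. Let $\Omega$ be the larger ball, and let $f_0=\inf_\Omega f$. Take $t'\le t$ and write $\rho_j=\rho_j(t')$.

The convex set $\{y:|J(y-z)|_{S_j}\le\rho_j/\lambda\}$ contains $z$. By the last two conditions it does not meet the boundary of $\Omega_j$, so it lies in $\Omega_j$. Thus $J_{S_j}$ is injective, and
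$$
t'\ge F_j(\rho_j)\ge f_0\,\omega_s(\rho_j/\lambda)^s\det(J_{S_j}^\top J_{S_j})^{-1/2}.
$$
A point $y$ with both scores at most $t'$ lies in $\Omega_1\cap\Omega_2$ and satisfies $|J(y-z)|_U^2\le\lambda^2(\rho_1^2+\rho_2^2)$. Hence
$$
t'\Lambda(t')\le Af_0\,\omega_s\lambda^s(\rho_1^2+\rho_2^2)^{s/2}\det(J_U^\top J_U)^{-1/2}.
$$
Together these give $\Lambda(t')\le A\lambda^{2s}(D_1^{1/s}+D_2^{1/s})^{s/2}$, where $D_j=\det(J_{S_j}^\top J_{S_j})/\det(J_U^\top J_U)$ are the determinants that belong to the range of $J_U$. Since $\P(\tau>t)=\pi_n$, Proposition~\ref{prop:CB} yields
$$
\E\Lambda(\tau)\le A\lambda^{2s}\beta(s,m)+2\delta+\pi_n .
$$

Conditioning on everything except the labels, and using convexity, we get
$$
\E|V-\eta(X)|^2\le\E\Big|\frac1k\sum_{i\in N_1}\eta(X_i)-\eta(X)\Big|^2+\frac1{(kc)^2}\sum_{j,l}\E|N_j\cap N_l| .
$$
Outside an event of probability at most $\delta+\pi_n$, all $Z_i$ with $i\in N_1$ are within distance $\vep$ of $Z$. So the first term is at most $L^2\vep^2+2\delta+2\pi_n$. By Proposition~\ref{prop:cov}, the second is at most $1/(kc)+\E\Lambda(\tau)/k$.
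\end{proof}

By \eqref{betaup}, $\lambda^{2s}\beta(s,m)\le\sqrt{\beta(s,m)}$ as soon as $\log\lambda\le(s-1)/(32m)$. When $m$ is proportional to $s$, the exponential gain therefore survives a constant distortion.

\subsection{When the Bayes risk is attained exactly}

Two questions remain: when are segments lossless, and can the excess risk vanish in fixed dimension? We study both for random features.

Let $Z$ have law $\mu$ on $\R^p$. Fix $H\in(0,1]$ and put $\ell(y,z)=|y-z|^H$. Let $g$ be a continuous centered Gaussian field with $g(0)=0$ and $\E(g(y)-g(z))^2=\ell(y,z)^2$. The features are independent copies of $g$, evaluated at $Z$. The segments are then independent copies $G_1,G_2,\dots$ of a random map $G:\R^p\to\R^m$, and $|G(y)-G(z)|$ has the law of $\chi_m\ell(y,z)$, where $\chi_m$ is the norm of a standard Gaussian vector in $\R^m$. We write $G\mu$ for the image measure. In this subsection $\eta$ and $R^*$ refer to $Z$.

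Two values of $H$ come from networks. The case $H=1$ is a linear layer with Gaussian weights. The case $H=\frac12$ is the infinite-width limit~\cite{Neal} of a layer of threshold units $\mathbb I\{\langle u,z\rangle>a\}$ followed by a Gaussian linear layer, with $u$ uniform on the sphere and $a$ uniform on $[-1,1]$. Indeed, such a unit separates two points $y,z$ of the unit ball with probability proportional to $|y-z|$, and the rule only depends on increments of the features.

For orthogonal projections, the next statement is a recent result of Tasso~\cite{Tasso}, which extends~\cite{BGS}. We give a direct proof for our fields.

\begin{proposition}\label{prop:inj}
If $G\mu$ is almost surely singular with respect to Lebesgue measure, then for almost every $G$ the variable $Z$ is almost surely a measurable function of $G(Z)$.
\end{proposition}

\begin{proof}
Let $A,A'$ be disjoint compact sets, and let $\alpha,\alpha'$ be the images under $G$ of the restrictions of $\mu$ to them. The sets are at positive distance, so
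$$
\E\int_A\rho^{-m}\alpha'(B(G(z),\rho))\,d\mu(z)=\int_A\int_{A'}\rho^{-m}\,\P(\chi_m\ell(y,z)\le\rho)\,d\mu(y)\,d\mu(z)
$$
is bounded in $\rho$. By Fatou's lemma, almost surely $\liminf_{\rho\to0}\rho^{-m}\alpha'(B(x,\rho))<\infty$ for $\alpha$-almost every $x$. As $\alpha$ is singular, $\rho^{-m}\alpha(B(x,\rho))\to\infty$ for $\alpha$-almost every $x$. So the derivative of $\alpha'$ with respect to $\alpha$ vanishes, and the two measures are mutually singular. Equivalently,
$$
\P(Z\in A\,|\,G,G(Z))\;\P(Z\in A'\,|\,G,G(Z))=0\quad\text{almost surely.}
$$
Exhausting a Borel set and its complement by compact sets, up to $\mu$-null sets, we see that the conditional probability of every Borel set is 0 or 1. Applying this to a countable generating family proves the claim.
\end{proof}

\begin{rem}\label{rem:generic}
Lossless segments are generic as soon as $m>s$. Let a hidden representation $Z$ have a rectifiable law of dimension $s<m$, and let $X=MZ$ for a $d\times p$ matrix $M$. Every segment has a singular law, so Proposition~\ref{prop:inj} with $H=1$ shows that the segments are lossless for Lebesgue-almost every $M$. By Fubini's theorem, for almost every $M$ each block $M_U$ is injective on the tangent space at almost every $Z$. The features are then regular with $r=s$. Since $\beta(s,s+1)^2=(s+2)2^s/\binom{2s+2}{s+1}$, Theorem~\ref{thm:main} with $k=1$ and $m=s+1$ gives, for all labels,
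$$
\limsup(R_n-R^*)\le\sqrt{2/c}+2^{-s/4+O(\log s)} .
$$
\end{rem}

From now on let $k=1$, let $m$ be fixed, and let $c=c_n\to\infty$ at any speed. Assume that $\mu$ has dimension $s>0$ in the metric $\ell$, in the sense that $\psi_z(\rho)=\mu\{y:\ell(y,z)\le\rho\}$ satisfies
\begin{equation}\label{dim}
0<\liminf_{\rho\to0}\frac{\psi_z(\rho)}{\rho^s}\le\limsup_{\rho\to0}\frac{\psi_z(\rho)}{\rho^s}<\infty\quad\text{for $\mu$-almost every }z .
\end{equation}
Here $s$ need not be an integer. Note that $C_z=\sup_{\rho>0}\rho^{-s}\psi_z(\rho)$ is finite almost everywhere. We call the rule \emph{consistent} if $R_n\to R^*$ for every law of $Y$ given $Z$.

\begin{proposition}\label{prop:short}
If $m<s$, the rule is not consistent.
\end{proposition}

\begin{proof}
Choose disjoint sets $A,A'$ of positive measure on which $C_z$ is bounded. As $m<s$, the function $\ell^{-m}$ is integrable on $(A\cup A')^2$. With $\alpha,\alpha'$ as in the previous proof, the Fourier transforms satisfy
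$$
\E\int_{\R^m}\hat\alpha(u)\overline{\hat\alpha'(u)}\,du=\int_A\int_{A'}\int_{\R^m}e^{-|u|^2\ell(y,z)^2/2}\,du\,d\mu(y)\,d\mu(z)=(2\pi)^{m/2}\int_A\int_{A'}\ell^{-m}\,d\mu\,d\mu .
$$
The same computation with two equal sets shows that $\alpha$ and $\alpha'$ almost surely have square integrable densities, and it justifies the use of Fubini's theorem. By Plancherel's theorem the inner product of these densities has positive mean. So with positive probability $\alpha$ and $\alpha'$ are not mutually singular.

Consequently $\varphi(Z)=\E[\,\P(Z\in A|G,G(Z))\,|\,Z]$ exceeds some $\theta\in(0,1)$ on a subset of $A'$ of positive measure. Take two classes, and give class 1 the conditional probability $\frac12(1+\mathbb I_A(Z)-\theta)$. By \eqref{stone}, the mean share of class 1 given $Z$ converges in $L^1$ to $\frac12(1+\varphi(Z)-\theta)$. A share with mean $q$ exceeds $\frac12$ with probability at least $2q-1$. On $A'$, returning class 1 adds $\theta$ to the conditional risk. Hence $\liminf(R_n-R^*)\ge\theta\int_{A'}(\varphi-\theta)_+\,d\mu>0$.
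\end{proof}

\begin{proposition}\label{prop:long}
Suppose that $m>s$, or that $m=s$ and $G\mu$ fails to be singular with positive probability. Then the rule is not consistent.
\end{proposition}

\begin{proof}
We claim that for all $z$ in a set of positive measure there are $C,\kappa>0$ with
\begin{equation}\label{small}
\P\big(G\mu(B(G(z),\rho))\le C\rho^s\big)\ge\kappa\quad\text{for all }\rho>0 .
\end{equation}
If $m>s$, this follows from Markov's inequality, because the mass in question has mean $\E\psi_z(\rho/\chi_m)\le C_z\rho^s\,\E\chi_m^{-s}$ and $\E\chi_m^{-s}<\infty$. If $m=s$, recall that $\sup_\rho\rho^{-m}G\mu(B(x,\rho))$ is finite for Lebesgue-almost every $x$. When $G\mu$ is not singular it gives positive mass to the set of these $x$, and Fubini's theorem yields the claim.

Fix such a $z$ that also satisfies \eqref{dim}. Let $\rho=(4Cn)^{-1/s}$, and choose $\vep>0$ with $\P(\vep\chi_m>1)\le\kappa/2$. Condition on $Z=z$ and $Z_1=y$, where $\ell(y,z)\le\vep\rho$. With probability at least $\kappa^2/4$, for both $j=1,2$ the ball $B(G_j(z),\rho)$ contains $G_j(y)$ and has $G_j\mu$-mass at most $1/(4n)$. Given this, with probability at least $\frac12$ no other training point is mapped into either ball, and then $N_1=N_2=\{1\}$. Summing over the $n$ possible indices,
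$$
\P(N_1=N_2\,|\,Z=z)\ge n\,\psi_z(\vep\rho)\,\kappa^2/8 .
$$
By \eqref{dim} this stays bounded away from 0. Fatou's lemma and the argument of Proposition~\ref{prop:noise} complete the proof.
\end{proof}

\begin{proposition}\label{prop:critical}
If $m=s$ and $G\mu$ is almost surely singular, the rule is consistent.
\end{proposition}

\begin{proof}
Let $\rho_n=\min_i|G_2(Z_i)-G_2(Z)|$ and $\ell_n=\min_i\ell(Z_i,Z)$. For every $\vep>0$,
$$
\P(\rho_n>\vep n^{-1/m}\,|\,Z,G_2)=\big(1-G_2\mu(B(G_2(Z),\vep n^{-1/m}))\big)^n\to0
$$
almost surely, since a singular measure has infinite density almost everywhere with respect to itself. On the other hand $\P(\ell_n\le\vep n^{-1/m}|Z)\le C_Z\vep^m$. Therefore $\rho_n/\ell_n\to0$ in probability.

Write $N_1=\{I\}$. As $G_2$ is independent of $(Z,Z_I)$, the ratio $|G_2(Z_I)-G_2(Z)|/\ell(Z_I,Z)$ has the law of $\chi_m$. If $N_1=N_2$, this ratio is at most $\rho_n/\ell_n$. So $\P(N_1=N_2)\to0$.

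With the weights $w_i$ of \eqref{weights},
$$
V-\eta(Z)=\sum_iw_i\big(Y_i-\eta(Z_i)\big)+\sum_iw_i\big(\eta(Z_i)-\eta(Z)\big).
$$
The first sum has second moment at most $1/c_n+\P(N_1=N_2)\to0$. The mean norm of the second is at most $\E|\eta(Z_I)-\eta(Z)|$. By Proposition~\ref{prop:inj}, $\eta(Z)$ is a function of $G_1(Z)$, so this tends to 0 by \eqref{stone} and dominated convergence over $G_1$. We conclude by \eqref{plugin}.
\end{proof}

These three cases are exhaustive, and we obtain the following characterization.

\begin{theorem}\label{thm:exact}
Assume \eqref{dim}, $k=1$ and $c_n\to\infty$. The rule is consistent if and only if $m=s$ and $G\mu$ is almost surely singular. In particular:
\begin{itemize}
\item[a)] For linear features ($H=1$), it is consistent if and only if $m=s$ and $\mu$ is purely unrectifiable, that is, $\mu$ vanishes on every $m$-dimensional $C^1$ submanifold.
\item[b)] If $H<1$ and $\mu$ has any density on $\R^p$, it is consistent if and only if $m=p/H$. For threshold networks this means $m=2p$.
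\end{itemize}
\end{theorem}

\begin{proof}
Only a) and b) remain to be shown. Let $H=1$ and $m=s$. On the set where the upper limit in \eqref{dim} lies between $1/l$ and $l$, the measure $\mu$ is comparable to the Hausdorff measure $\mathcal H^m$~\cite[Theorem 6.9]{Mattila}. These sets exhaust $\mu$ as $l\to\infty$. The Besicovitch--Federer theorem~\cite[Theorem 18.1]{Mattila} states that a purely $m$-unrectifiable Borel set of finite $\mathcal H^m$ measure has a null projection on almost every $m$-plane. The map $G$ is the projection on a uniformly random $m$-plane, followed by an invertible linear map. So $G\mu$ is almost surely singular if $\mu$ is purely unrectifiable.

Conversely, if $\mu$ gives positive mass to an $m$-dimensional submanifold, its restriction has a density there. By Fubini's theorem, almost every $G$ is a local diffeomorphism of this submanifold at almost every point. So $G\mu$ is not singular.

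In b), the Lebesgue differentiation theorem gives \eqref{dim} with $s=p/H$. The map $G$ is a fractional Brownian motion from $\R^p$ to $\R^m$. Talagrand~\cite{Talagrand} proved that for $p=Hm$ its range has $\sigma$-finite Hausdorff measure for the gauge $\rho^m\log(1/\rho)\log\log\log(1/\rho)$. The range is therefore Lebesgue null, and $G\mu$ is singular.
\end{proof}

\section{Comparison with experiments}

The results suggest three regimes. Segments shorter than $s$ may lose information. Segments much longer than $s^2$ may all find the same neighbor. Between these lengths, generic segments are lossless and their votes are nearly uncorrelated.

We ran no new experiments. Table~\ref{tab} reproduces the accuracies reported in~\cite{GHLV} for the 2048 features of Inception V3. Ansuini et al.~\cite{Ansuini} estimate intrinsic dimensions between 12 and 25 in the last hidden layer of other networks trained on ImageNet, so we list $\beta(20,m)$ for orientation.

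\begin{table}[h]
\begin{center}
\small
\begin{tabular}{|c|c|c|c|c|c||c|}
\hline
 & \multicolumn{5}{c||}{$k=1$} & $k=5$\\
\hline
$m$ & 2048 & 512 & 128 & 32 & 8 & 2048\\
\hline
$\beta(20,m)$ & -- & 0.91 & 0.67 & 0.11 & 0 & --\\
\hline
CIFAR10 & 0.8519 & 0.8652 & \textbf{0.8781} & 0.8651 & 0.8347 & 0.8689\\
ImageNet1 & 0.9328 & 0.9354 & 0.9424 & \textbf{0.9439} & 0.9081 & 0.9389\\
ImageNet2 & 0.9438 & 0.9451 & \textbf{0.9524} & 0.9464 & 0.9171 & 0.9467\\
\hline
\end{tabular}
\end{center}
\caption{Accuracies from~\cite{GHLV}, with the overlap bound for a hypothetical dimension $s=20$. The columns with $m=2048$ are unsegmented.}
\label{tab}
\end{table}

The best lengths lie between $s=20$ and $s^2=400$, and there one neighbor per segment outperforms five neighbors without segmentation. Accuracy falls below that of the unsegmented rule with $k=1$ only at $m=8<s$. For the two other networks in~\cite{GHLV}, the best lengths with $k=1$ are 50 and 32. This agreement is only qualitative: the dimension was not measured for these features, and the training sets are of moderate size.

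\section{Conclusion}

Voting over random segments reduces label noise for a geometric reason that does not depend on how the features were trained. Two random sets of $m\ll s^2$ coordinates induce very different metrics on an $s$-dimensional tangent space, so they find different neighbors. With lossless segments, one neighbor per segment therefore comes close to the Bayes risk once $c$ and $s^2/m$ are large, and neither condition can be dropped. For Gaussian random features the Bayes risk is attained exactly when the segment length equals the dimension and the segments have singular laws.

It remains to bound the information loss $\Delta$ for trained networks with sparse activations, where a segment may contain few active coordinates. It would also be useful to know how much a partition chosen from unlabeled data can gain over a random one.

\end{document}
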